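# Below Square-Root Regret with Zero Violation in Constrained Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that spends a fixed budget must often keep an expected penalty below a prescribed level as well. Cayci, Zheng and Eryilmaz modeled this as a $K$-armed bandit with random costs, rewards and penalties, and obtained $O(\sqrt{KB\log B})$ regret with zero constraint violation for large budgets $B$. We show that zero violation is compatible with $o(\sqrt B)$ regret on every instance, and we determine the optimal rate and constant. For any $M=M(B)\to\infty$ with $M\le\sqrt B$, our policy ${\tt LyIns}$ has zero violation and worst-case regret $O(\sqrt{KB}+M\sqrt B)$. Its regret is $O(\log B)$ whenever the constraint has a unique shadow price. On every other instance it is at most $(\kappa+o(1))\sqrt{B/(2\log M)}$, where $\kappa$ is given by a variational formula. We prove a lower bound with the same constant. In particular, the best rate attainable on all instances under zero violation is $\sqrt{B/\log B}$.

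## 1 Introduction

In wireless scheduling, hiring and advertising, each decision consumes a random share of a budget and may degrade a service guarantee. The controller has to learn which decisions are profitable while meeting that guarantee.

The usual way to secure feasibility is to aim at a slightly stricter constraint. The ${\tt LyOn}$ algorithm of Cayci, Zheng and Eryilmaz (2022) tightens the permitted penalty rate by order $\sqrt{\log B/B}$. Their main theorem gives $O(\sqrt{KB\log B})$ regret and zero violation once $B$ is large. However, any slack of order $B^{-1/2}$ costs order $\sqrt B$ in reward when the constraint has a positive price.

We ask how much of this loss is necessary. The hard case is an optimal arm lying exactly on the constraint, since it cannot be reliably distinguished from a slightly infeasible arm. We protect against that possibility by a large correction made with small probability. This turns out to be cheaper than tightening, and optimal to leading order.

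### 1.1 Main Contributions

- *Regret below $\sqrt B$ on every instance:* Theorem 1 needs no gap or non-degeneracy assumption. For example, $M=\log\log B$ improves the worst-case order of ${\tt LyOn}$, preserves zero violation, and gives $o(\sqrt B)$ regret on each instance.
- *Logarithmic regret with zero violation:* The same policy has $O(\log B)$ regret whenever the shadow price is unique. This includes all instances with no arm exactly on the constraint.
- *An exact trade-off:* Theorem 2 matches the leading constant of Theorem 1 for every worst-case allowance $M$.

### 1.2 Related Work

The closest work is Cayci, Zheng and Eryilmaz (2022), whose model and performance measures we keep. It builds on bandits with knapsacks (Badanidiyuru, Kleinberg and Slivkins 2018; Agrawal and Devanur 2014) and on virtual queues (Neely 2010).

For a fixed horizon $T$, Liu et al. (2021) obtained $\tilde O(\sqrt T)$ regret and eventually zero violation when penalties are seen before acting. With bandit feedback on penalties, Slivkins et al. (2024) and Bernasconi et al. (2024) obtained $\tilde O(\sqrt T)$ regret and violation. Ben Yahmed (2026) proved logarithmic regret on non-degenerate instances, with $\tilde O(\sqrt T)$ violation.

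Under hard resource limits, logarithmic or polylogarithmic regret is known under non-degeneracy or gap conditions (Flajolet and Jaillet 2015; Li, Sun and Ye 2021; Sankararaman and Slivkins 2021; Kumar and Kleinberg 2022). A logarithmic rate on regular instances is therefore expected. To our knowledge, the guarantee on all instances, the rate $\sqrt{B/\log B}$ and its constant are new.

Several components are borrowed. We use successive elimination (Even-Dar, Mannor and Mansour 2006), optimistic programs (Agrawal and Devanur 2014), and horizon-dependent confidence radii in the spirit of MOSS (Audibert and Bubeck 2009). Steering a resource by switching arms appears in Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022). Our correction is related to the exchange of variance for bias in estimating nonsmooth functionals (Lepski, Nemirovski and Spokoiny 1999; Cai and Low 2011). The tail estimate in our lower bound follows the idea of constrained risk inequalities (Brown and Low 1996).

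## 2 Reward Maximization under a Budget and a Penalty Constraint

A pull of arm $k\in[K]$ returns a cost, reward and penalty $(X,R,Y)\in[0,1]^3$, drawn from an unknown law $\nu_k$ independently of the past. We call $\nu=(\nu_k)$ the instance. A causal policy knows $B$, may randomize, and stops after
$$N=\inf\{n:X_1+\dots+X_n>B\}$$
pulls. The permitted penalty rate is $c>0$. We assume $c\le1$, since otherwise both $Y$ and $c$ can be divided by $c$.

**Definition 1 (Violation and regret).**
$$D^\pi(B)=\frac1B\,\mathbb E^\pi\sum_{t\le N}Y_t-c,\qquad {\tt REG}^\pi(B)=\sup_{\pi':\,D^{\pi'}(B)\le0}\mathbb E^{\pi'}\sum_{t\le N}R_t-\mathbb E^\pi\sum_{t\le N}R_t.$$

Put $G=Y-cX$. For arm $k$, let $\mu_k,\rho_k,g_k$ be the means of $X,R,G$, and let $v_k$ be the variance of $G$.

**Assumption 1.** For known $\epsilon,\mu_{\min}\in(0,1]$, we have $\min_k g_k\le-\epsilon$ and $\min_k\mu_k\ge\mu_{\min}$.

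Both conditions are also assumed for ${\tt LyOn}$. Let $\mathcal C$ be the class of instances satisfying them. *Zero violation* means that $D^\pi(B)\le0$ on all of $\mathcal C$ once $B$ exceeds a threshold independent of the instance.

The letter $C$ denotes constants depending only on $\epsilon$ and $\mu_{\min}$. Asymptotic notation refers to $B\to\infty$. In the proofs it may depend on $K$, and it is uniform over $\mathcal C$ unless an instance has been fixed.

**A channel at its delay limit.** Let all costs be 1 and $c=1/2$. Transmitting earns 1 and incurs a Bernoulli$(1/2)$ delay penalty. Staying silent gives neither reward nor penalty. With $\epsilon=\mu_{\min}=1/2$, our theorems show that the smallest regret of a zero-violation policy on this instance is
$$(1+o(1))\,e^{-1}\sqrt{B/\log B}.$$

## 3 Outline of the Design Methodology and Main Results

**(i) Shadow prices of the stationary oracle:** Section 4 identifies two prices. Removing a unit of penalty costs $\lambda_+$ in reward, while spending a spare unit earns $\lambda_-$. If they agree, correcting fluctuations is free on average. If they differ, correcting fluctuations of size $\sqrt B$ costs order $\sqrt B$.

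**(ii) Insurance in place of tightening:** Section 5.1 replaces an observed excess penalty $W$ by a payment $F$. We have $\mathbb EF\ge\mathbb EW$ whatever the unknown mean is. Yet $\mathbb E|F|=O(\sqrt{B/\log M})$ when that mean is zero.

**(iii) The online policy and its optimality:** Sections 5.2 and 5.3 enter $F$ into a virtual queue and steer the queue to just below zero. Theorem 1 bounds the regret, and Theorem 2 gives the converse.

## 4 The Stationary Oracle and Its Shadow Prices

With $p$ ranging over probability vectors, put
$$r^*=\max\Big\{\frac{p\cdot\rho}{p\cdot\mu}:p\cdot g\le0\Big\},\qquad d_k=r^*\mu_k-\rho_k.$$

**Definition 2 (Shadow prices).** Let
$$\lambda_+=\min_{k:\,g_k<0}\frac{d_k}{|g_k|},\qquad \lambda_-=\max\big(\{0\}\cup\{-d_k/g_k:g_k>0\}\big).$$
Arm $k$ is *tight* if $d_k+\lambda g_k=0$ for some $\lambda\in[\lambda_-,\lambda_+]$. The set of *boundary arms* is $\mathcal K_0=\{k:d_k=g_k=0\}$.

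Set $\bar\lambda=2/(\epsilon\mu_{\min})$, $\varphi_k(\lambda)=(\rho_k-\lambda g_k)/\mu_k$ and $\varphi=\max_k\varphi_k$. Up to an affine change, $\varphi_k$ is the drift-plus-penalty ratio used by ${\tt LyOn}$.

**Proposition 1 (The oracle).**

1. We have $r^*=\min_{0\le\lambda\le\bar\lambda}\varphi(\lambda)$, and the set of minimizers is $[\lambda_-,\lambda_+]$. Hence $k$ is tight exactly when the nonnegative number
$$\Gamma_k=\min_{0\le\lambda\le\bar\lambda}\{2\varphi(\lambda)-\varphi_k(\lambda)\}-r^*$$
is zero.
2. Some optimal $p^*$ uses at most two arms, all of them tight. Deleting non-tight arms preserves $r^*$ and $\lambda_\pm$. If $\lambda_-<\lambda_+$, then $\mathcal K_0\ne\emptyset$.
3. For $B\ge1/\epsilon$, any policy with expected pull counts $n_k$ satisfies
$$\Big|{\tt REG}^\pi(B)-\sum_kn_kd_k\Big|\le C,\qquad 0\le BD^\pi(B)-\sum_kn_kg_k\le1.\tag{1}$$

The formulas in part 1 define $r^*,d_k,\Gamma_k$ for any set of arms and any mean vector with costs at least $\mu_{\min}$. These functions are $L$-Lipschitz in the supremum norm, for some $L=L(\epsilon,\mu_{\min})$. Hats will denote plug-in estimates, with empirical mean costs raised to $\mu_{\min}$ when necessary.

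**Definition 3 (The instance constant).** Let $\Omega$ be the set of pairs $\omega=(\omega_+,\omega_-)$ of finite nonnegative measures on $[-1,1]$ such that
$$\int e^{xz}\,d(\omega_+-\omega_-)(z)\ge x\qquad\text{for all }x\in\mathbb R.\tag{2}$$
Writing $|\cdot|$ for total mass, define for $0\le\lambda_-<\lambda_+$
$$\Psi(\lambda_-,\lambda_+)=\inf_{\omega\in\Omega}\big\{\lambda_+|\omega_+|-\lambda_-|\omega_-|\big\}.\tag{3}$$
Set $\kappa(\nu)=0$ if $\lambda_-=\lambda_+$. Otherwise set
$$\kappa(\nu)=\sigma\,\Psi(\lambda_-,\lambda_+),\qquad \sigma^2=\min_{k\in\mathcal K_0}v_k/\mu_k.$$

**Proposition 2 (Size of the constant).** The infimum in (3) is attained by a pair with $|\omega_-|\le|\omega_+|\le1$, and
$$(\lambda_+-\lambda_-)/e\le\Psi\le\lambda_+-\lambda_-.$$
If $\lambda_-\le e^{-2}\lambda_+$, then $\Psi=\lambda_+/e$.

Both propositions are proved in Appendix A.

## 5 Algorithm Design Based on an Insured Virtual Queue

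### 5.1 Design of the Insurance Payment

Let $\bar\Phi$ be the standard normal upper tail. Fix a large $\ell$ and put $\eta=\ell^{-1/4}$. With $\operatorname{sgn}(0)=1$, define
$$\chi_z(t)=\frac{\mathbb I\{\operatorname{sgn}(z)\,t>|z|\ell\}}{\bar\Phi(|z|\ell)},\qquad |z|\le1.$$

**Definition 4 (Payment function).** Take $\omega\in\Omega$ with both masses at most 1. Let $\omega'$ be the image of $(\omega_+-\omega_-)/(1-\eta)$ under $z\mapsto(1-\eta)z$. Set
$$f_\omega(t)=\frac1\ell\Big[\int\chi_z(t)\,d\omega'(z)+\eta\big(\chi_1(t)+\chi_{-1}(t)+1\big)\Big]+(t-\ell)^+.$$

*Intuition:* Shifting a standard normal variable by $x/\ell$ multiplies the mean of $\chi_z$ by about $e^{xz}$. Condition (2) says that the expected payment covers this shift.

**Lemma 1 (Insurance).** Let $W$ be a sum of $n$ i.i.d. variables in $[-1,1]$ with mean $g$ and variance $v>0$. For a fixed $\hat v>0$, put $Z=W/\sqrt{n\hat v}$. Suppose that $\ell$ exceeds an absolute constant and
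$$\big|\sqrt{\hat v/v}-1\big|\le\ell^{-3},\qquad \sqrt{nv}\,\bar\Phi(\ell)\ge\ell.\tag{4}$$
Then $|f_\omega(t)|\le1/\bar\Phi(\ell)+|t|$, and
$$\mathbb Ef_\omega(Z)\ge\mathbb EZ\qquad\text{for every value of }g.\tag{5}$$
If $g=0$, then, with absolute implied constants,
$$\ell\,\mathbb Ef_\omega(Z)^+\le|\omega_+|+O(\eta),\qquad \ell\,\mathbb Ef_\omega(Z)\le|\omega_+|-|\omega_-|+O(\eta).\tag{6}$$

The proof is in Appendix B.

### 5.2 Design of the Optimistic Subroutine

The subroutine ${\tt Learn}(\mathcal A,n)$ makes $n\ge K$ pulls from a set $\mathcal A$, using fresh estimates initialized at zero. Put $m=n/K$ and ${\tt rad}(s)=m^{1/4}\max\{s,1\}^{-3/4}$. For an arm pulled $s$ times, let
$$\tilde\rho_k=\hat\rho_k+{\tt rad}(s),\qquad \tilde g_k=\hat g_k-{\tt rad}(s),\qquad \tilde\mu_k=\max\{\mu_{\min},\hat\mu_k-{\tt rad}(s)\}.$$
At step $t$, draw an arm from a distribution $p_t$ on $\mathcal A$ that maximizes
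$$\frac{p\cdot\tilde\rho-2\bar\lambda\,(p\cdot\tilde g)^+}{p\cdot\tilde\mu}.\tag{7}$$

**Lemma 2 (Optimistic learning).** If $\mathcal A$ contains all tight arms, there are random variables $\varepsilon_t\ge0$ with $\mathbb E\sum_{t\le n}\varepsilon_t\le C\sqrt{Kn}$ and
$$\max\{p_t\cdot d,\ \ p_t\cdot g,\ \ -\lambda_-\,p_t\cdot g\}\le\varepsilon_t.$$

**Proposition 3 (A fallback policy).** For $B\ge CK$, a tightened version of ${\tt Learn}$ has $D(B)\le0$ and ${\tt REG}(B)\le C\sqrt{KB}$ on all of $\mathcal C$.

Both are proved in Appendix C.

### 5.3 Design of the Online Policy ${\tt LyIns}$

Fix $M=M(B)\to\infty$ with $M\le\sqrt B$. Define $\delta,\alpha,\ell,n_0$ by
$$\delta=\frac1{\log M},\qquad \alpha=\delta^6,\qquad \bar\Phi(\ell)=\frac1{M\delta^8},\qquad n_0=\lceil B^{1/3}\rceil.$$
Then $\delta\to0$, $\delta\ge1/\log B$ and $\ell^2\sim2\log M$.

Below a threshold $B_0$, the policy is the fallback of Proposition 3. The threshold depends only on $K,\epsilon,\mu_{\min}$ and the function $M$, and is chosen in Appendix D.

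For $B\ge B_0$ the policy runs Algorithm 1 until the budget ends. It keeps a signed virtual queue $Q$, initially zero, to which each pull adds its value of $G$, except in Stage 2(b). If an instruction is undefined, the policy pulls arm 1 until the end.

**Algorithm 1: ${\tt LyIns}$**

**Stage 1 (Screening).** Start with $\mathcal A=[K]$. For $s=1,\dots,n_0$, pull each arm of $\mathcal A$, compute $\hat\Gamma_k$ on $\mathcal A$, and delete the arms with $\hat\Gamma_k>4L\sqrt{(\log B)/s}$. If no survivor has $\hat g_k\le-\delta$, reset $\mathcal A=[K]$ and bring every arm to $n_0$ pulls.

Using these samples, and only arms in $\mathcal A$, define:

- $k_\downarrow$, an arm with $\hat g_k\le-\delta$;
- $k_\uparrow$, an arm with $\hat g_k\ge\delta$ and $\hat d_k\le-\delta$, if there is one;
- $\mathcal A_0=\{k:|\hat g_k|<\delta\}$;
- $\hat\lambda_+=\min\{\hat d_k/|\hat g_k|:\hat g_k\le-\delta\}$ and $\hat\lambda_-=\max(\{0\}\cup\{-\hat d_k/\hat g_k:\hat g_k\ge\delta\})$.

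Write $\|Q\|=|Q|$ if $k_\uparrow$ exists, and $\|Q\|=Q^+$ otherwise.

**Stage 2 (Boundary play).** Skip this stage unless $\mathcal A_0\ne\emptyset$ and $\hat\lambda_+\ge\hat\lambda_-+\delta$. Let $k_0$ minimize $\hat v_k/\hat\mu_k$ over $\mathcal A_0$, and write $\hat v=\hat v_{k_0}$.

*(a) Test.* Pull the arms of $\mathcal A_0$ in turn for up to $\lceil\alpha B\rceil$ rounds. After round $s$, use these new samples to form the plug-in estimate $\hat\Delta_s$ of
$$\Delta=\max_{k\in\mathcal A_0}\Big(|g_k|+\Big|\frac{\rho_k}{\mu_k}-\frac{\rho_{k_0}}{\mu_{k_0}}\Big|\Big).$$
If $s\hat\Delta_s>\sqrt B$, go to Stage 3.

*(b) Commitment.* With $b$ the remaining budget, pull $k_0$ exactly $n=\lfloor(b-\alpha B)/\hat\mu_{k_0}\rfloor$ times. Let $W$ be the sum of $G$ over these pulls. Let $\omega$ attain $\Psi(\hat\lambda_-,\hat\lambda_+)$ as in Proposition 2. In place of $W$, add to $Q$ the payment
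$$F=\begin{cases}\sqrt{n\hat v}\;f_\omega\big(W/\sqrt{n\hat v}\big),&\hat v\ge\delta^2,\\ W,&\hat v<\delta^2.\end{cases}$$

**Stage 3 (Settlement).** If $Q>0$, pull $k_\downarrow$ until $Q\le0$. Otherwise, if $k_\uparrow$ exists, pull it until $Q\ge0$.

**Stage 4 (Learning).** With $B'$ the remaining budget, run ${\tt Learn}(\mathcal A,\lceil2B'/\mu_{\min}\rceil)$. Stop it as soon as the remaining budget is at most $(8/\delta)(\|Q\|+B^{1/3})$.

**Stage 5 (Landing).** Put $q_0=3+16\log B/|\hat g_{k_\downarrow}|$. At each step, pull $k_\uparrow$ if it exists and $Q<-q_0$. Otherwise pull $k_\downarrow$.

**Theorem 1 (Performance bounds for ${\tt LyIns}$).** Let $M\to\infty$ with $M\le\sqrt B$.

**(a)** For every $B\ge CK$ and every $\nu\in\mathcal C$,
$$D^{\tt LyIns}(B)\le0,\qquad {\tt REG}^{\tt LyIns}(B)\le\max\{C\sqrt{KB},\,M\sqrt B\}.$$

**(b)** For every fixed $\nu\in\mathcal C$ with $\lambda_-=\lambda_+$, we have ${\tt REG}^{\tt LyIns}(B)=O(\log B)$.

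**(c)** For every fixed $\nu\in\mathcal C$,
$${\tt REG}^{\tt LyIns}(B)\le\big(\kappa(\nu)+o(1)\big)\sqrt{\frac{B}{2\log M}}.$$

**Theorem 2 (Matching lower bound).** Let $M\to\infty$ with $M\le\sqrt B$. Suppose a policy $\pi$ has zero violation and $\sup_{\nu\in\mathcal C}{\tt REG}^\pi(B)=O(M\sqrt B)$. Then, for every fixed $\nu\in\mathcal C$ with $\min_k\mu_k>\mu_{\min}$,
$${\tt REG}^\pi(B)\ge\big(\kappa(\nu)-o(1)\big)\sqrt{\frac{B}{2\log M}}.$$

The proofs are in Appendices D and E.

**Remark 1.**

1. For $M=\sqrt B$, the worst-case hypothesis of Theorem 2 holds for every policy. Thus $\kappa\sqrt{B/\log B}$ is the optimal leading term among all zero-violation policies.
2. The condition $M\to\infty$ is necessary for $o(\sqrt B)$ regret on every instance. If the worst-case regret is $O(\sqrt B)$, Theorem 2 applies with arbitrarily slowly growing $M$. This forces regret $\Omega(\sqrt B)$ on the instances it covers with $\kappa>0$.
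3. The improvement requires a different policy. By (1), ${\tt REG}\ge-\lambda_+BD-C$. So the negative violation guaranteed for ${\tt LyOn}$ itself implies regret $\Omega(\sqrt B)$ whenever $\lambda_+>0$.

## 6 Conclusion

Zero violation can be achieved with logarithmic regret when the shadow price is unique. On the remaining instances, its cost is $\kappa\sqrt{B/(2\log M)}$ to leading order, where $M\sqrt B$ is the permitted worst-case regret.

The instance-wise results are asymptotic, and we have not optimized their slow convergence or the threshold $B_0$. They concern the expected penalty, as in the original model, and do not assert feasibility on each sample path. Finding the corresponding constant for several constraints remains open.

## References

- Agrawal, S.; and Devanur, N. R. 2014. Bandits with concave rewards and convex knapsacks. *EC*.
- Audibert, J.-Y.; and Bubeck, S. 2009. Minimax policies for adversarial and stochastic bandits. *COLT*.
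- Badanidiyuru, A.; Kleinberg, R.; and Slivkins, A. 2018. Bandits with knapsacks. *Journal of the ACM*.
- Ben Yahmed, A. 2026. Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010.
- Bernasconi, M.; Castiglioni, M.; Celli, A.; and Fusco, F. 2024. Beyond primal-dual methods in bandits with stochastic and adversarial constraints. arXiv:2405.16118.
- Brown, L. D.; and Low, M. G. 1996. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*.
- Cai, T. T.; and Low, M. G. 2011. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Cayci, S.; Zheng, Y.; and Eryilmaz, A. 2022. A Lyapunov-based methodology for constrained optimization with bandit feedback. *AAAI*. arXiv:2106.05165.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
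- Flajolet, A.; and Jaillet, P. 2015. Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Kumar, R.; and Kleinberg, R. 2022. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*.
- Lepski, O.; Nemirovski, A.; and Spokoiny, V. 1999. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, X.; Sun, C.; and Ye, Y. 2021. The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. *ICML*.
- Liu, X.; Li, B.; Shi, P.; and Ying, L. 2021. An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints. arXiv:2102.05295.
- Neely, M. J. 2010. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Sankararaman, K. A.; and Slivkins, A. 2021. Bandits with knapsacks beyond the worst case. *NeurIPS*.
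- Slivkins, A.; Zhou, X.; Sankararaman, K. A.; and Foster, D. J. 2024. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484.

## Appendix A: Preliminary Results

Put $\bar N=\lceil2B/\mu_{\min}\rceil$. Every policy has $N>B$, and Azuma's inequality gives
$$\mathbb P(N>n)\le e^{-n\mu_{\min}^2/8}\qquad(n\ge\bar N).\tag{8}$$
In particular, $\mathbb E(N-\bar N)^+\le C$ and $\mathbb EN^2=O(B^2)$.

### A.1 Proof of Proposition 1

*Part 1.* By definition, $\min\{p\cdot d:p\cdot g\le0\}=0$. Linear programming duality gives $\lambda\ge0$ with $d_k+\lambda g_k\ge0$ for all $k$, which is equivalent to $\varphi(\lambda)\le r^*$. Solving these inequalities shows that the set of such $\lambda$ is $[\lambda_-,\lambda_+]$. The arm with $g_k\le-\epsilon$ gives $\lambda_+\le r^*/\epsilon\le\bar\lambda/2$. For every $\lambda\ge0$ we also have $p^*\cdot(d+\lambda g)\le0$, so $\varphi(\lambda)\ge r^*$.

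*Part 2.* A basic optimal solution uses at most two arms. By the inequalities above, each of them has $d_k+\lambda g_k=0$ for every $\lambda\in[\lambda_-,\lambda_+]$. These arms are therefore tight, and they are boundary arms if $\lambda_-<\lambda_+$. The value $\lambda_+$ is attained by a tight arm, and so is $\lambda_-$ when it is positive. Hence deleting other arms changes neither $r^*$ nor $\lambda_\pm$.

*Part 3.* Wald's identity gives $B<\sum_kn_k\mu_k\le B+1$ and
$$BD=\sum_kn_kg_k+c\Big(\sum_kn_k\mu_k-B\Big),\qquad \mathbb E\sum_tR_t=r^*\sum_kn_k\mu_k-\sum_kn_kd_k.$$
A feasible policy has $\sum_kn_kg_k\le0$, so it earns at most $r^*(B+1)$.

Conversely, mix $p^*$ with weight $1/(\epsilon B)$ on an arm with $g_k\le-\epsilon$, and sample independently from this mixture. Then $\sum_kn_kg_k\le-1$ and $\sum_kn_kd_k\le C$. The benchmark is therefore within $C$ of $r^*B$, which proves (1). ∎

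### A.2 Proof of Proposition 2

Taking $x=0$ in (2) gives $|\omega_-|\le|\omega_+|$, so the objective is at least $(\lambda_+-\lambda_-)|\omega_+|$. Unit masses at 1 for $\omega_+$ and at 0 for $\omega_-$ are feasible, since $e^x-1\ge x$. Their objective is $\lambda_+-\lambda_-$. We may thus restrict to masses at most 1, and weak compactness gives a minimizer.

Taking $x=1$ gives $e|\omega_+|-e^{-1}|\omega_-|\ge1$. This implies $|\omega_+|\ge1/e$, and hence the lower bound. It also implies $\Psi\ge\lambda_+/e$ when $\lambda_-\le e^{-2}\lambda_+$. A single mass $1/e$ at 1 attains this value, since $e^{x-1}\ge x$. ∎

## Appendix B: Proof of Lemma 1

The signed measure $\omega'$ satisfies (2), is supported on $[-1+\eta,1-\eta]$, and has total variation at most 3. The bound on $|f_\omega|$ follows for large $\ell$.

Put $\beta=\sqrt{\hat v/v}$ and $u=g\sqrt{n/v}$, so that $\mathbb EZ=u/\beta$. Define
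$$h_z(u)=\frac{\bar\Phi(|z|\ell\beta-\operatorname{sgn}(z)u)}{\bar\Phi(|z|\ell)}.$$
Each summand has third absolute central moment at most $2v$. By the Berry–Esseen theorem, the distribution function of $(W-ng)/\sqrt{nv}$ is within $O((nv)^{-1/2})$ of the standard normal one. So (4) gives
$$\mathbb E\chi_z(Z)=h_z(u)+O(1/\ell)$$
uniformly in $z$ and $u$. The constant term $\eta$ in Definition 4 absorbs these errors. Together with Jensen's inequality, this yields
$$\ell\,\mathbb Ef_\omega(Z)\ge A(u)+\ell(u/\beta-\ell)^+,\qquad A(u)=\int h_z(u)\,d\omega'(z)+\eta\big(h_1(u)+h_{-1}(u)\big).\tag{9}$$

The normal hazard rate $H=-(\log\bar\Phi)'$ is increasing and satisfies $t^+\le H(t)\le t^++1$. Suppose $|u|\le\eta^2$. Then $\log h_z(u)$ is the integral of $H$ over an interval of signed length $\operatorname{sgn}(z)u+O(\ell^{-2})$, on which $H=|z|\ell+O(1)$. Hence
$$h_z(u)=e^{z\ell u}\big(1+O(\eta^2)\big)\qquad(|u|\le\eta^2,\ |z|\le1).\tag{10}$$
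To prove (5), we show that the right side of (9) is at least $\ell u/\beta$.

*Case $|u|\le\eta^2$.* With $x=\ell u$, (2) and (10) give
$$A(u)\ge x-O(\eta^2)e^{|x|}+\tfrac\eta2e^{|x|}\ge x+\tfrac\eta4e^{|x|}\ge x/\beta.$$

*Case $u>\eta^2$.* The ratio $h_z/h_1$ is nonincreasing in $u$. Indeed, $\partial_u\log h_z=H(z\ell\beta-u)\le H(\ell\beta-u)$ for $z\ge0$, and this derivative is negative for $z<0$. At $u=\eta^2$ and $|z|\le1-\eta$, (10) bounds the ratio by $2e^{-1/\eta}\le\eta/6$. Since $h_1$ is increasing,
$$A(u)\ge\tfrac\eta2h_1(u)\ge\tfrac\eta4e^{\sqrt\ell}\ge\ell^2.$$
This suffices, because $\ell^2+\ell(u/\beta-\ell)^+\ge\ell u/\beta$.

*Case $u<-\eta^2$.* The same comparison with $h_{-1}$ gives $A(u)\ge0>\ell u/\beta$.

Finally, let $g=0$. Then $\mathbb E\chi_z(Z)=1+O(\eta^2)$ uniformly in $z$. Also $\mathbb EZ^4\le\beta^{-4}(3+1/(nv))=O(1)$, so $\mathbb E(Z-\ell)^+=O(\ell^{-3})$. Taking expectations in Definition 4 gives the second bound in (6). Dropping the contribution of $\omega_-$ leaves a nonnegative upper bound on $f_\omega$, which gives the first. ∎

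## Appendix C: Performance Bounds for the Optimistic Subroutine

### C.1 Proof of Lemma 2

Let $e_{k,s}$ be the largest error among the estimates of $\mu_k,\rho_k,g_k$ after $s$ samples. Put $\xi_k=\sup_s(e_{k,s}-{\tt rad}(s))^+$. The term $s=0$ vanishes. Hoeffding's maximal inequality on the ranges $2^j\le s<2^{j+1}$ gives
$$\mathbb P(\xi_k>x)\le6\sum_{j\ge0}\exp\Big(-\tfrac14\sqrt{m/2^j}-\tfrac142^jx^2\Big).$$
Integrating over $x$, we obtain $\mathbb E\xi_k\le C\sum_j2^{-j/2}e^{-\sqrt{m/2^j}/4}\le C/\sqrt m$.

Let $\xi$ be the sum of $\xi_k$ over the at most two arms of $p^*$. On these arms, $\tilde\rho_k\ge\rho_k-\xi$, $\tilde g_k\le g_k+\xi$ and $\tilde\mu_k\le\mu_k+\xi$. So (7) is at least $r^*-C\xi$ at $p^*$, and hence also at $p_t$. Multiply by $p_t\cdot\tilde\mu\le1$ and replace the estimates by the true means. This gives
$$p_t\cdot d+2\bar\lambda(p_t\cdot g)^+\le\varepsilon_t:=C\xi+C\sum_kp_{t,k}\big(e_{k,s_k}+{\tt rad}(s_k)\big),$$
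where $s_k$ is the current sample count. Since $p_t\cdot d\ge-\lambda_-p_t\cdot g\ge-\bar\lambda(p_t\cdot g)^+$ and $\bar\lambda\ge1$, all three claimed inequalities follow.

It remains to sum the errors. The terms $\xi$ contribute at most $Cn/\sqrt m$ in expectation. The other terms have the same expectation as the sum of $C(e_{k,s}+{\tt rad}(s))$ over the pulls actually made.

Pulls with $s\le m$ contribute at most $CK\sqrt m$, because $\mathbb Ee_{k,s}\le C/\sqrt{s+1}$. For $s>m$, use
$${\tt rad}(s)\le m^{-1/2},\qquad e_{k,s}\le m^{-1/2}+m^{3/2}e_{k,s}^4,\qquad \mathbb Ee_{k,s}^4\le C/s^2.$$
These pulls contribute at most $C(n/\sqrt m+K\sqrt m)$. Both $n/\sqrt m$ and $K\sqrt m$ equal $\sqrt{Kn}$. ∎

### C.2 Proof of Proposition 3

Run ${\tt Learn}([K],\bar N)$ with $\vartheta=C_1\sqrt{K/B}$ added to every $\tilde g_k$. Pull arbitrary arms if any budget remains. For $B\ge CK$ we have $\vartheta\le\epsilon/2$. The shifted means $g_k+\vartheta$ then have margin at least $\epsilon/2$, so their shadow prices are at most $\bar\lambda$. The proof of Lemma 2 applies to them with the same constant.

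The shift changes $r^*$, and each $d_k$, by at most $\bar\lambda\vartheta/\mu_{\min}$. Using (8) and $\min\{N,\bar N\}\ge B$, we get
$$\sum_kn_kg_k\le-\vartheta B+C\sqrt{KB},\qquad \sum_kn_kd_k\le C\sqrt{KB}+C\vartheta B.$$
Choose $C_1$ so that the first bound is at most $-1$, and apply (1). ∎

## Appendix D: Proof of Theorem 1

Proposition 3 covers $B<B_0$. All requirements that $B$ be large in D.1–D.4 are uniform over $\mathcal C$, and $B_0$ is chosen to meet them. By (1), we may charge regret $d_k$ for each pull of arm $k$.

### D.1 The Good Event

Give each arm a separate i.i.d. sequence for each stage, treating 2(a) and 2(b) separately. Let $\mathcal G$ be the following event: on every block of $j$ consecutive entries among the first $\bar N$ of any sequence, the sums of $X,R,G,G^2$ are within $4\sqrt{j\log B}$ of their means. Hoeffding's inequality and a union bound give $\mathbb P(\mathcal G^c)=O(B^{-6})$.

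We analyze a modified process in which the budget does not interrupt Stages 1–3, and Stage 3 is cut off after $\bar N$ pulls. Section D.3 shows that it agrees with the real process on $\mathcal G$. In both processes the number of pulls has second moment $O(B^2)$, and $|F|=O(B)$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1)$ to the expected regret, penalty and queue.

Let $\mathcal G_1\supseteq\mathcal G$ be the event that the samples observed in Stage 1 satisfy the deviation bounds. Below we condition on a Stage 1 history in $\mathcal G_1$.

By induction and Proposition 1, screening never deletes a tight arm. All final estimates on $\mathcal A$, including $\hat d_k$ and $\hat v_k$, have error $O(B^{-1/7})$. This is smaller than any fixed power of $\delta$. Thus $k_\downarrow$ exists and has $g_{k_\downarrow}\le-\delta/2$. If $k_\uparrow$ exists, then $g_{k_\uparrow}\ge\delta/2$ and $\lambda_-\ge\delta/2$.

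On $\mathcal G$, any $j\le\bar N$ consecutive pulls of $k_\downarrow$ within a stage change $Q$ by at most
$$-j|g_{k_\downarrow}|/2+8\log B/|g_{k_\downarrow}|.\tag{11}$$
The symmetric lower bound holds for $k_\uparrow$.

### D.2 Bounds for Boundary Play

Suppose Stage 2 is entered, and let $\lambda=(\hat\lambda_-+\hat\lambda_+)/2=O(1/\delta)$. Each $k\in\mathcal A\setminus\mathcal A_0$ has $\hat d_k+\lambda\hat g_k\ge\delta^2/2$, and hence $d_k+\lambda g_k>0$. Since $p^*\cdot(d+\lambda g)\le0$, some arm of $\mathcal A_0$ has $d_k\le\lambda\Delta$. Reward rates within $\mathcal A_0$ differ by at most $2\Delta$, so
$$d_k\le C\Delta/\delta\qquad(k\in\mathcal A_0).\tag{12}$$

Let $\tau$ be the number of test rounds. Let $U$ be the largest absolute centered partial sum of $X$, $R$ or $G$ over the first $\lceil\alpha B\rceil$ entries of the test sequences. Doob's inequality gives $\mathbb EU^2=O(\alpha B)$. By Lipschitz continuity, $s|\hat\Delta_s-\Delta|\le CU$. The test did not fail at round $\tau-1$, so
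$$\tau\Delta\le\sqrt B+C(U+1).\tag{13}$$

Stage 2 makes $O(\tau/\alpha)$ pulls, because commitment requires $\tau\ge\alpha B$. By (12) and (13), its expected regret is at most $O(\sqrt B/(\alpha\delta))$.

Set $F=W=0$ if there is no commitment. Stage 3 starts from $Q_1=Q_0+F$, where $Q_0$ comes from screening and testing. We have
$$|Q_0|\le K(n_0+\tau\Delta+U),\qquad |W|\le n\Delta+|W-ng_{k_0}|,\qquad |F|\le|W|+O(M\delta^8\sqrt B),\tag{14}$$
where terms from skipped stages are omitted. With (13) and $M\le\sqrt B$, this gives
$$\mathbb E|Q_1|=O\big(\sqrt B(\alpha^{-1}+M\delta^8)\big),\qquad |Q_1|=O(\delta^8B)\ \text{ on }\mathcal G.\tag{15}$$

A commitment has $n\ge B/2$. If $\hat v\ge\delta^2$, then $|\sqrt{\hat v/v_{k_0}}-1|=O(B^{-1/7}\delta^{-2})$ and $\sqrt{nv_{k_0}}\,\bar\Phi(\ell)\ge\delta^{-7}/2$. Since $\ell\sim\sqrt{2/\delta}$, condition (4) holds. Applying Lemma 1 conditionally on the history before commitment, we obtain
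$$\mathbb E[F-W]\ge0.\tag{16}$$

### D.3 Bounding the Constraint Violation

Work on $\mathcal G$. A commitment leaves budget $\alpha B+O(B^{6/7})$. Without one, $B(1-o(1))$ remains. By (11) and (15), Stage 3 takes $O(\delta^7B)=o(\alpha B)$ pulls. Thus the modified and real processes agree. Stage 4 starts with $\|Q\|\le1$ and $B'\ge\alpha B/4$, and after a commitment also $B'\le2\alpha B$.

The first $j\le\bar N$ pulls of a stage cost at least $j\mu_{\min}-4\sqrt{Kj\log B}$. Hence Stage 4 ends by its stopping rule before reaching its horizon, and Stage 5 makes at most $\bar N$ pulls. The stopping rule is not met initially, and each pull changes the budget and $\|Q\|$ by at most 1. So Stage 5 starts with budget
$$b\ge(4/\delta)(\|Q\|+B^{1/3}),\tag{17}$$
and it makes more than $b$ pulls.

The last term of (11) is at most $q_0-3$. If $k_\uparrow$ is pulled in Stage 5, then $Q<-q_0+1$ after its last pull, and (11) gives $Q_{\rm end}\le-2$. If it is never pulled, (11) and (17) give $Q_{\rm end}\le-B^{1/3}+q_0\le-2$.

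Since $\sum_tG_t=Q_{\rm end}-(F-W)$, (16) yields $\mathbb E\sum_tG_t\le-2+o(1)$. By (1), $D(B)\le0$.

### D.4 Bounding the Worst-Case Regret

Stage 1 costs $O(B^{1/3})$, and Stage 2 costs at most $O(\delta^{-7}\sqrt B)$. By Wald's identity, Stage 3 makes $O((\mathbb E|Q_1|+1)/\delta)$ pulls in expectation.

Condition on the start of Stage 4, with $B'$ and $Q$ as in D.3. Lemma 2 bounds the regret of this stage by $O(\sqrt{B'})$. Lemma 2 and Doob's inequality for $\sum_t(G_t-p_t\cdot g)$ also give $\mathbb E\max\|Q\|=O(\sqrt{B'}/\delta)$ during the stage. Here we use $\lambda_-\ge\delta/2$ when $k_\uparrow$ exists.

By the stopping rule, Stage 5 then has expected budget, and hence expected length, $O(\sqrt{B'}/\delta^2)$. Stages 4 and 5 together cost at most
$$O\big(\delta^{-2}\,\mathbb E\sqrt{B'}\big).\tag{18}$$
Adding these bounds and using (15), the regret is at most
$$O\big(\sqrt B(\delta^{-7}+M\delta^7)\big)=o(M\sqrt B).$$
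This proves (a).

### D.5 Instances with a Unique Shadow Price

Fix $\nu$. Each non-tight arm has $\Gamma_k>0$ on each of the finitely many arm sets that contain it and all tight arms. On $\mathcal G_1$ it is therefore deleted within $O(\log B)$ rounds. For large $B$, the following then hold whether or not the shadow price is unique:

- There is no reset, $\mathcal A$ is the set of tight arms, and $\mathcal A_0=\mathcal K_0$.
- $\hat\lambda_\pm=\lambda_\pm+O(B^{-1/7})$.
- $d_{k_\downarrow}=-\lambda_+g_{k_\downarrow}$.
- The arm $k_\uparrow$ exists exactly when $\lambda_->0$, and then $d_{k_\uparrow}=-\lambda_-g_{k_\uparrow}$.

Now suppose $\lambda_-=\lambda_+=\lambda$. Stage 2 is skipped, and every tight arm has $d_k+\lambda g_k=0$. Hence
$$\sum_kn_kd_k=O(\log B)-\lambda\,\mathbb EQ_{\rm end}.$$
If $\lambda=0$, this proves (b). Otherwise $k_\uparrow$ exists, and we bound $Q_{\rm end}$ from below on $\mathcal G$.

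If $k_\downarrow$ is pulled in Stage 5, then $Q\ge-q_0-1$ after its last pull. The counterpart of (11) gives
$$Q_{\rm end}\ge-q_0-1-8\log B/g_{k_\uparrow}=-O(\log B).$$
If $k_\downarrow$ is never pulled, the same counterpart and (17) give $Q_{\rm end}\ge0$. This proves (b), and also (c) for these instances.

### D.6 Instances with Distinct Shadow Prices

Suppose $\lambda_-<\lambda_+$. For large $B$, Stage 2 is entered with $\Delta=0$, and its pulls incur no regret. The test fails only if $CU>\sqrt B$, which has probability $O(\alpha)$. Hence $\mathbb E\sqrt{B'}=O(\sqrt{\alpha B})$, and (18) is $O(\delta\sqrt B)=o(\sqrt B/\ell)$. Stage 1 is also negligible on this scale.

It remains to evaluate Stage 3. Put
$$J(q)=\lambda_+q^+-\lambda_-(-q)^+=(\lambda_+-\lambda_-)q^++\lambda_-q.$$
By Wald's identity and the list in D.5, Stage 3 costs $\mathbb EJ(Q_1)+O(1)$. This includes the case where $k_\uparrow$ does not exist, since then $\lambda_-=0$. The function $J$ is Lipschitz, and (14) gives $\mathbb E|Q_0|=O(\sqrt{\alpha B})$. So the cost is $\mathbb EJ(F)+o(\sqrt B/\ell)$.

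If $\sigma=0$, then for large $B$ the arm $k_0$ has $G=0$ almost surely, and $F=0$.

If $\sigma>0$, then $\hat v\ge\delta^2$ for large $B$, and $\sqrt{n\hat v}=(\sigma+o(1))\sqrt B$. Conditionally on the history before commitment, (6) gives
$$\mathbb EJ(F)\le\frac{\sigma\sqrt B}{\ell}\big(\lambda_+|\omega_+|-\lambda_-|\omega_-|+o(1)\big).$$
The pair $\omega$ is optimal for $\hat\lambda_\pm\to\lambda_\pm$, and minimizers have masses at most 1. The bracket is therefore $\Psi(\lambda_-,\lambda_+)+o(1)$. Since $\ell\sim\sqrt{2\log M}$, this proves (c). ∎

## Appendix E: Proof of Theorem 2

A feasible policy has nonnegative regret, so assume $\kappa>0$. Then $\lambda_-<\lambda_+$, and $v_k>0$ on $\mathcal K_0$. Fix $a\in(0,1/3)$ and put $w=(1+a)\sqrt{2\log M}$.

Consider any sequence of budgets along which $w\,{\tt REG}^\pi(B)/\sqrt B$ has a finite limit on $\nu$. We show that this limit is at least $\kappa$. Letting $a\downarrow0$ then proves the theorem.

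**Nearby instances.** For a pull of $k\in\mathcal K_0$, put
$$\xi=\frac{\sigma\mu_k}{v_k\sqrt B}\,G,$$
and put $\xi=0$ for other arms. For $|u|\le w$, let $\nu^u$ have density $1+u\xi$ with respect to $\nu$ on each arm. This is a probability density for large $B$, since $\xi$ has mean zero and $w=O(\sqrt{\log B})$.

All means change by $O(|u|/\sqrt B)$, and arms outside $\mathcal K_0$ are unchanged. Thus $\nu^u\in\mathcal C$ for large $B$. On $\mathcal K_0$, the new mean of $G$ is $u\sigma\mu_k/\sqrt B$. Write $\mathbb E_u$ for expectation under $\nu^u$. The symbols $\mu_k,d_k,g_k$ still refer to $\nu$.

Let $T_k$ count the pulls of arm $k$, and set
$$T=\sum_{k\notin\mathcal K_0}T_k,\qquad P_+=\sum_{k:\,g_k<0}|g_k|T_k,\qquad P_-=\sum_{k:\,g_k>0}g_kT_k.$$
Note that $P_\pm\le T$. For a fixed $\lambda\in(\lambda_-,\lambda_+)$, the quantity $d_k+\lambda g_k$ is zero on $\mathcal K_0$ and positive elsewhere. It differs from its counterpart under $\nu^u$ by $O(|u|/\sqrt B)$. So (1) and feasibility under $\nu^u$ give
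$$\mathbb E_uT=O\big({\tt REG}^\pi_{\nu^u}(B)+1+|u|\sqrt B\big).$$
In particular,
$$\mathbb E_0T=O(\sqrt B/w),\qquad \mathbb E_{\pm w}T=O(M\sqrt B).\tag{19}$$

**Likelihood ratios.** Let $Z=\sum_{t\le N}\xi_t$ and $I=\sum_{t\le N}\xi_t^2$. The likelihood ratio $\mathcal L_u$ of the stopped history satisfies, uniformly in $|u|\le w$,
$$\log\mathcal L_u=\sum_{t\le N}\log(1+u\xi_t)=uZ-(1+o(1))u^2I/2.\tag{20}$$
The variables $B\xi_t^2-X_t$ are bounded. Since $\sigma^2\le v_k/\mu_k$ on $\mathcal K_0$, their conditional means under $\nu^u$ are at most $o(1)$. By Azuma's inequality and (8), the event
$$\mathcal H=\{N\le\bar N,\ I\le1+a\}$$
fails with probability exponentially small in $B$, uniformly in $|u|\le w$. Hence $\mathbb E_u[T;\mathcal H^c]=o(1)$.

**Very rare corrections are negligible.** Fix $x\in\mathbb R$ and take $u=x/w$. On $\mathcal H\cap\{Z>w\}$, (20) gives, for large $B$,
$$\log\frac{\mathcal L_u}{\mathcal L_w}\le x-(1-a-o(1))\frac{w^2}2\le-(1+a/2)\log M.$$
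The last step uses $(1+a)^2(1-a)>1+a/2$. By a change of measure and (19),
$$\mathbb E_u[T;\mathcal H,Z>w]\le M^{-1-a/2}\,\mathbb E_wT=o(\sqrt B/w).$$
Comparison with $\nu^{-w}$ treats $Z<-w$ in the same way. For $\mathcal E=\mathcal H\cap\{|Z|\le w\}$, we conclude that
$$\mathbb E_u[T;\mathcal E^c]=o(\sqrt B/w),\qquad \mathcal L_u=(1+o(1))e^{xZ/w}\ \text{ uniformly on }\mathcal E.\tag{21}$$
Together with (19), this also shows that $\mathbb E_uT=O(\sqrt B/w)$.

**Passing to the limit.** Define measures on $[-1,1]$ by
$$\omega_{\pm,B}(A)=\frac{w}{\sigma\sqrt B}\,\mathbb E_0\big[P_\pm;\ \mathcal E,\ Z/w\in A\big].$$
They do not depend on $x$, and their masses are bounded by (19). Along a subsequence they converge weakly to measures $\omega_\pm$.

For $u=x/w$, Wald's identity and the bound on $\mathbb E_uT$ give $\sum_{k\in\mathcal K_0}\mu_k\mathbb E_uT_k=(1+o(1))B$. Feasibility under $\nu^u$ and (1) therefore imply
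$$\mathbb E_u[P_+-P_-]\ge\frac{\sigma\sqrt B}{w}\,(x+o(1)).$$
By (21), the limit satisfies $\int e^{xz}\,d(\omega_+-\omega_-)\ge x$. This holds for every $x$, so $(\omega_+,\omega_-)\in\Omega$.

Finally, $d_k\ge\lambda_+|g_k|$ when $g_k<0$, and $d_k\ge-\lambda_-g_k$ when $g_k\ge0$. By (1), and by (21) with $x=0$,
$${\tt REG}^\pi(B)\ge\lambda_+\mathbb E_0P_+-\lambda_-\mathbb E_0P_--C=\frac{\sigma\sqrt B}{w}\big(\lambda_+|\omega_+|-\lambda_-|\omega_-|+o(1)\big).$$
By (3), the right side is at least $(\kappa-o(1))\sqrt B/w$, as required. ∎
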